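# On Orderings of Logits and Unsupervised Performance Certification

Claude

*Autonomous unpublished manuscript*

## Abstract

Estimating the error of a classifier on unlabeled, shifted data is impossible in general, and popular methods such as average thresholded confidence (ATC) can fail without warning. We show that the error can nevertheless be *certified* when the classes are a random sample from an unknown population and are scored separately, a standard model for identification and zero-shot classification. The input distribution of each class may shift arbitrarily, and no labels or calibration are needed. We first prove an asymptotically sharp guarantee for ATC in this model. Next, we construct a score function whose average gives a high-probability upper bound on the error of every such classifier. When the wrong-class logits have a common unknown distribution, or follow a linear quantile model, the bound exceeds the true error by $O((\log\log N/\log N)^2)$, where $N$ is the effective number of classes. We prove that no valid certificate has a better rate. The optimal score does not measure confidence: it never reads the two largest logits.

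## 1 Introduction

A deployed classifier sees many inputs and few labels. Its owner would like to know how often it is wrong, and would most of all like to avoid being told that it works when it does not.

The ATC method of Garg et al. (2022) reports the fraction of target inputs whose confidence score falls below a threshold. Maaz et al. (2023) showed that this estimate depends only on the ordering induced by the score, and that the usual scores agree when there are two classes. Three theoretical questions remained open in their work. Why does the method work? Which score is best? Does the score have to measure confidence at all?

Any answer needs an assumption, since target accuracy is not identifiable in general. The usual assumptions tie the target domain to the source domain. We instead make an assumption about where the classes come from. If they are drawn independently, then the logits of one input consist of one arbitrary number and an i.i.d. sample. An i.i.d. sample cannot reliably place exactly one value above a threshold. Confident mistakes therefore leave a trace in unlabeled data, and this paper determines how precisely that trace can be read.

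### 1.1 Related Literature

The bounds of Ben-David et al. (2010) contain a term that depends on target labels, and Garg et al. (2022) prove that no estimator works under all shifts. Existing guarantees assume covariate or label shift, calibration on the target (Kivimäki et al., 2025), Gaussian margins (Balasubramanian et al., 2011), or three conditionally independent views (Steinhardt and Liang, 2016). Rosenfeld and Garg (2023) bound the error under a condition on the unknown target labeling function. Deng et al. (2023) found empirically that confidence predicts accuracy better when it is combined with the dispersity of the predictions. Our bounds contain both quantities.

Our model is that of Zheng et al. (2018), who use *labeled* data to extrapolate accuracy to more classes. The closest work without labels is in record linkage. Blakely and Salmond (2002) model the number of links of a record as a Bernoulli plus a binomial variable, and Dasylva et al. (2024) fit finite mixtures of Bernoulli plus Poisson laws. In proteomics, error rates are estimated from decoy candidates (Elias and Gygi, 2007) or from parametric models of lower-ranked scores (Peng et al., 2020; Madej and Lam, 2023). These methods rely on their model or decoys being correct. We use the same decomposition into one true and many false candidates, but our bounds stay valid when every input has its own unknown distribution of wrong-class logits.

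Our first bound is related to the inequality of Chao (1987) for mixed Poisson counts. The pairing of Chebyshev polynomials with moment matching comes from work on estimating the unseen (Wu and Yang, 2019).

**Our Contribution.** To our knowledge, these are the first label-free error certificates that allow arbitrary shifts of the class-conditional distributions. Within the model, they address all three questions.

1. *Why ATC works.* Let $p_0$ be the ATC estimate based on the largest logit, and let $p_2$ be the fraction of inputs whose runner-up also passes the threshold. For dispersed predictions, the error is at most $(\sqrt{p_0}+\sqrt{p_2})^2+o(1)$ (Theorem 1).
2. *Which score is best.* Our main result is a certificate that is always valid and, for regular classifiers, converges to the true error at rate $(\log\log N/\log N)^2$ (Theorem 2). This rate is optimal among all procedures that read the logits (Theorem 3).
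3. *Whether confidence is needed.* It is not. The optimal score depends only on the third largest logit and those below it.

## 2 Theory

### 2.1 Background

Classes $C_1,\dots,C_k$ are drawn i.i.d. from an unknown distribution $\Pi$. A class includes whatever the classifier is told about it, such as a name or enrollment examples. The classifier gives class $c$ the logit $h(x,c)$ on input $x$, and predicts the class with the largest logit. The function $h$ is fixed before the classes are drawn. To exclude ties, we assume that $h(x,C)$ has no atoms for $C\sim\Pi$ and every $x$.

The target sample has inputs $X_1,\dots,X_n$ and hidden labels $y_1,\dots,y_n\in\{0,\dots,k\}$. Label $0$ means that the input belongs to none of the classes. *Block* $j$ consists of $C_j$ and the inputs with label $j$, and block $0$ consists of the inputs with label $0$.

**Definition 1 (Random-class model).** The setting above is a *random-class model* if the labels are independent of the classes and, given the labels, the blocks are independent.

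Label frequencies are thus arbitrary, and so is the way each class generates its inputs. What is excluded is a shift of one class that depends on which other classes were drawn.

We observe the matrix $Z_{ij}=h(X_i,C_j)$, with rows $Z_i$. The *true logit* of row $i$ is $u_i=Z_{iy_i}$, with $u_i=-\infty$ if $y_i=0$. The other entries are *wrong logits*. The error $\Gamma$ is the fraction of rows in which $u_i$ is not the largest entry. If the examples are i.i.d. given the classes, $\Gamma$ is within $O_{\mathbb P}(n^{-1/2})$ of the population error on those classes.

**Definition 2 (Certificate).** A *certificate at level $\delta$* is a possibly randomized statistic $\hat\Gamma$ such that $\mathbb P[\Gamma\le\hat\Gamma]\ge1-\delta$ in every random-class model. It may depend on $Z$ and on the values $\varphi(X_i)$ of a fixed feature map $\varphi$ into $\mathbb R^D$. By default $\varphi\equiv1$.

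For a $0/1$ matrix $A$, define the Herfindahl–Simpson index
$$H(A)=\sum_{j}\Big(\frac1n\sum_i A_{ij}\Big)^2.$$
Write $H_r$ for this index when $A$ marks the $r$ largest entries of each row. It is the average overlap between the top-$r$ lists of two rows, and it is observable.

All our counterexamples but one have the following form. A *row model* is a distribution of pairs $(u,F)$, where $u\in\mathbb R$ and $F$ is an atomless law. It generates a row by putting the true logit $u$ in a uniformly random position and filling the other positions i.i.d. from $F$.

**Lemma 1.** For every row model and $n'\le n$, some random-class model has $n'$ independent rows from that row model, repeated cyclically to give $n$ rows. It satisfies $\mathbb EH_r\le 2r/n'+r^2/k$.

*Proof.* Let a class $c=(c_0,\dots,c_{n'})$ be uniform on $(0,1)^{n'+1}$. For $i\le n'$, draw $(u_i,F_i)$ and a uniform label $y_i$ independently, and let $X_i=(i,u_i,F_i,C_{y_i,0})$. Let $h((i,u,F,b),c)$ equal $u$ if $c_0=b$, and $F^{-1}(c_i)$ otherwise. This gives the required rows. At most a fraction $2/n'$ of the pairs of rows are copies of each other. The other pairs have independent, uniformly distributed top-$r$ lists. ∎

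### 2.2 Safe Tests

All rows share the same classes, so they can be strongly dependent. We need a way to turn an expectation bound for one row into a high-probability bound for the whole matrix.

**Definition 3 (Safe test).** A *test* is a bounded function $f(x,u,\mathbf z)$ of an input, a true logit, and a finite multiset of wrong logits. It has *range* $L$ if changing $\mathbf z$ changes $f$ by at most $L$. It is *$m$-safe* if $\mathbb Ef(x,u,\mathbf z)\le0$ for all $x$ and $u$, whenever $\mathbf z$ consists of the finite values among $m$ i.i.d. draws from a law on $[-\infty,\infty)$ with no finite atoms.

Fix any measurable set of pairs $(x,z)$, called *active*, and let $A$ mark the active entries of $Z$. Fix $1\le m<k$ and put $\epsilon=1-m/k$. For row $i$, choose $m$ of its wrong classes uniformly at random and evaluate $f(X_i,u_i,\cdot)$ on their active logits. Let $\bar f_i$ be the average over this choice. A given wrong class is omitted with probability at most $\epsilon$. Let $\mu_i$ be the corresponding average when the $m$ classes are fresh draws from $\Pi$.

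**Lemma 2 (Transfer Lemma).** Let $f$ be a test with range $L$.

(a) If $f$ is $m$-safe and $\theta>0$, then with probability at least $1-\delta$,
$$\frac1n\sum_i\bar f_i\le\frac{\theta L^2H(A)}{\epsilon}+\frac{\log(1/\delta)}{\theta}.$$

(b) Whether or not $f$ is safe, $\mathbb E\big(\frac1n\sum_i(\bar f_i-\mu_i)\big)^2\le L^2\,\mathbb EH(A)/\epsilon$.

*Proof.* Condition on the labels. For a set $S$ of $k-m$ columns, put $\rho_i=1$ if $y_i=0$ and $\rho_i=\mathbb I[y_i\in S]/\epsilon$ otherwise. Let $\mathbf z_i^S$ be the active logits of row $i$ outside $S$. Define
$$V_S=\frac1n\sum_i\rho_if(X_i,u_i,\mathbf z_i^S),\qquad b(c)=\frac Ln\sum_i\rho_i\,\mathbb I[(X_i,h(X_i,c))\text{ is active}],$$
and $Q_S=\sum_{j\notin S}b(C_j)^2$. For uniformly random $S$ we have $\mathbb E_S\rho_i=1$ and $\mathbb E_S\rho_i\rho_{i'}\le1/\epsilon$. Hence
$$\mathbb E_SV_S=\frac1n\sum_i\bar f_i,\qquad \mathbb E_SQ_S\le L^2H(A)/\epsilon.\tag{1}$$

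Now fix $S$ and condition on the blocks in $S\cup\{0\}$. This fixes $(X_i,u_i)$ whenever $\rho_i\ne0$. So $V_S$ is a function of $m$ i.i.d. classes, and deleting a class $c$ changes it by at most $b(c)$. Its mean is $\frac1n\sum_i\rho_i\mu_i$, and by the Efron–Stein inequality its variance is at most $\mathbb EQ_S$. Averaging over $S$ with Jensen's inequality and (1) gives (b).

For (a), keep each of the $m$ classes independently with probability $e^{-\theta^2b(c)^2}$, and delete it otherwise. Let $I_j$ indicate that the $j$th is kept, and let $V'$ be the value of $V_S$ after the deletions. Then
$$\mathbb Ee^{\theta V_S-\theta^2Q_S}=\mathbb E[e^{\theta V'}I_1\cdots I_m].$$
The $m$ outcomes, each either a class or "deleted", are i.i.d. Let $M_j$ be the conditional mean of $V'$ given the first $j$ outcomes. Safety gives $M_0\le0$.

Condition on the first $j-1$ outcomes. Let $\psi(c)$ be $\theta$ times the difference between the values of $M_j$ for outcome $c$ and for "deleted". Then $|\psi|\le\theta b$, and $\theta(M_j-M_{j-1})=I_j\psi-\nu$ with $\nu=\mathbb E[I_j\psi]$. Since $e^x\le x+e^{x^2}$ for all real $x$,
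$$\mathbb E[I_je^{\theta(M_j-M_{j-1})}]\le e^{-\nu}\,\mathbb E[I_j(\psi+e^{\theta^2b^2})]=e^{-\nu}(\nu+1)\le1.$$
Iterating gives $\mathbb Ee^{\theta V_S-\theta^2Q_S}\le1$. Remove the conditioning, average over $S$ with Jensen's inequality and (1), and apply Markov's inequality. ∎

*Remark.* Part (a) is a self-normalized inequality in the spirit of de la Peña et al. (2009). It involves only the *observed* index $H(A)$, because safety survives the random deletion of classes.

### 2.3 Exploring Score Functions

The usual scores on probability vectors certify nothing. Let $s$ be continuous on the simplex and exceed the ATC threshold at every vertex. Take the row model in which all logits are i.i.d. $\mathcal N(0,\sigma^2)$. As $\sigma\to\infty$, the softmax vector approaches a vertex, so the ATC estimate of the error tends to $0$. The expected error is $1-1/k$.

Thresholding the logits is different. Fix $t\in\mathbb R$ and let $A_{ij}=\mathbb I[Z_{ij}\ge t]$. Let $p_0$ be the fraction of rows with no active entry, which is the ATC estimate for the score $\max_jZ_{ij}$. Let $p_2$ be the fraction with at least two.

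**Theorem 1.** Fix $a,\theta>0$ and $2\le m<k$. Put $\epsilon=1-m/k$ and $\kappa=(1+\frac a{m-1})^{-(m-1)}$, and suppose $\gamma=1-\kappa-a\epsilon>0$. In every random-class model, with probability at least $1-\delta$,
$$\gamma\,\Gamma\le ap_0+p_2+\frac{\theta\max(1,a)^2H(A)}\epsilon+\frac{\log(1/\delta)}\theta.$$

*Proof.* Consider the test
$$f(x,u,\mathbf z)=\mathbb I[u<t]\,\big(1-\kappa-a\,\mathbb I[|\mathbf z|=0]-\mathbb I[|\mathbf z|\ge2]\big),$$
which has range $\max(1,a)$. Let $|\mathbf z|\sim\mathrm{Bin}(m,p)$ and $v=(1-p)(1+\frac a{m-1})$. The second factor has mean
$$(1-a)(1-p)^m+mp(1-p)^{m-1}-\kappa=\kappa\big[v^{m-1}(m-(m-1)v)-1\big].$$
The bracket is maximized over $v\ge0$ at $v=1$, where it vanishes. So $f$ is $m$-safe.

We claim that
$$\bar f_i\ge\gamma\,\mathbb I[\text{row $i$ is an error}]-a\,\mathbb I[\text{no active entry}]-\mathbb I[\text{two or more active entries}].$$
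If $u_i\ge t$, then $\bar f_i=0$ and an error forces two active entries. If $u_i<t$, then $\bar f_i$ is at least $\gamma-a$, $\gamma$, or $\gamma-1$ when the row has zero, one, or more active entries, respectively. This proves the claim. Average over $i$ and apply Lemma 2(a). ∎

For example, take $k=2\cdot10^5$, $a=1$, $\epsilon=0.1$, and $\theta=170$. Observing $H(A)=10^{-5}$, $p_0=0.03$, and $p_2=0.01$ certifies $\Gamma\le0.141$ with 95% confidence. The threshold may be tuned on any data if it is chosen from a fixed finite grid and $\delta$ is divided by the size of the grid.

*Remark.* If $k\to\infty$ and $H(A)\to0$ in probability, the theorem gives
$$\Gamma\le\frac{ap_0+p_2}{1-e^{-a}}+o(1).\tag{2}$$
Using $1-e^{-a}\ge a/(1+a)$ and optimizing over $a$ gives $\Gamma\le(\sqrt{p_0}+\sqrt{p_2})^2+o(1)$. So ATC cannot be too optimistic unless runners-up also pass its threshold.

Inequality (2) is attained for every $a$. With probability $q$, let the true logit be below $t$ and below all other logits, and let each wrong logit be active with probability $a/k$. Otherwise let only the true logit be active. Both sides of (2) then tend to $q$.

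The term $H(A)$ cannot be dropped. Suppose each class is, with probability $1/k$, active on all inputs, and is otherwise active on none. With probability about $1/e$ we see $p_0=p_2=0$, although every input receives the same prediction.

### 2.4 The Case of Binary Classification

With two classes there is only one wrong logit, so independence among the wrong logits says nothing.

**Proposition 1.** Let $k=2$, and let the rows be i.i.d. with any symmetric density on $\mathbb R^2$. Every level-$\delta$ certificate based on $Z$ satisfies $\mathbb P[\hat\Gamma\ge1]\ge1-\delta$.

*Proof.* Let $u$ be the smaller logit, and let $F$ be the conditional law of the larger one given $u$. This row model gives the same law of $Z$ and has $\Gamma=1$. Apply Lemma 1 with $n'=n$. ∎

*Remark.* For any $k$, a row of i.i.d. logits also arises from a perfect classifier: take $u$ to be the maximum and $F$ to be the common law conditioned to lie below $u$. So certificates are necessarily one-sided, and they can be tight only under a further condition.

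### 2.5 The Case of Multi-Class Classification

Let $\Lambda_x(z)=k\,\Pi\{c:h(x,c)>z\}$, the expected number of random classes whose logit exceeds $z$.

**Definition 4.** A model is *$N$-dispersed* if $\mathbb EH_r\le r^2/N$ for $1\le r\le k$. It is *$\eta$-regular* if for every $v\in(0,k)$ there is a $\beta\in\mathbb R^D$ such that
$$(1-\eta)v\le\Lambda_x(\langle\beta,\varphi(x)\rangle)\le v\quad\text{for all }x.$$

Dispersion says that top-$r$ lists overlap no more than random lists from $N$ classes would. Since $H_1\ge1/k$, it implies $N\le k$.

With $\varphi\equiv1$, a model is $0$-regular if $h(x,C)$ has the same unknown law for all $x$. General features allow, for instance, an offset and a temperature that depend linearly on $\varphi(x)$. Regularity is a property of $h$ and $\Pi$. It places no restriction on how each class generates its inputs.

**Theorem 2.** For every $\delta\in(0,1)$ and $\varphi$, there is a statistic $\hat\Gamma$ with the following properties.

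(a) In every random-class model, $\mathbb P[\Gamma\le\hat\Gamma]\ge1-\delta$.

(b) In every $\eta$-regular and $N$-dispersed model with $N\ge16$, with probability at least $1-\delta$,
$$\hat\Gamma\le\Gamma+C\Big[\Big(\frac{\log\log N}{\log N}\Big)^2+\eta^{2/3}\Big].$$

The constant $C$ depends only on $\delta$ and $D$. The statistic does not depend on $\Pi$, $N$, or $\eta$.

The score is built from a polynomial that is nonpositive and has slope at most one, and that nearly attains both bounds at the same point. We use the Markov brothers' inequality: on an interval of length $\ell$, a polynomial $Q$ of degree at most $d$ satisfies $\max|Q'|\le(2d^2/\ell)\max|Q|$.

**Lemma 3.** For $d\in\{6,10,14,\dots\}$, there is a polynomial $P(\lambda)=\sum_{r=2}^dc_r\lambda^r/r!$ with $\sum_r|c_r|\le d^{2d}$ such that:

(i) $P\le0$ and $P'\le1$ on $[0,\infty)$;

(ii) $P(\lambda)\ge-20/d^2$ and $P'(\lambda)\ge\max\{-5,\ 1-3d^4(1-\lambda)^2\}$ on $[0,1]$.

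*Proof.* Let $T$ be the Chebyshev polynomial of degree $d$. It satisfies $T'(\cos\alpha)=d\sin(d\alpha)/\sin\alpha$, and $T'>0$ on $[1,\infty)$. So the maximum $M$ of $-T'$ on $[0,\infty)$ is attained at some $x_0=\cos\alpha_0$ with $\alpha_0\in(0,\pi/2]$. Evaluating at $\alpha=3\pi/(2d)$ gives
$$\frac d{\sin\alpha_0}\ge M\ge\frac d{\sin(3\pi/(2d))}\ge\frac{d^2}5.$$
Hence $\alpha_0\le\pi/4$, so $x_0\ge1/2$ and $T''(x_0)=0$. Define
$$P(\lambda)=-\frac{1+T(x_0\lambda)}{x_0M}.$$
Property (i) follows from $T\ge-1$ and the definition of $M$. Since $T$ is even and $T(0)=-1$, we have $P(0)=P'(0)=0$.

On $[0,1]$ we have $|T|\le1$, $|T'|\le d^2$, and $|T'''|\le d^6$. Thus $|P|\le20/d^2$, $|P'|\le5$, and $|P'''|\le5d^4$ there. As $P'(1)=1$ and $P''(1)=0$, Taylor's theorem gives (ii).

By the Chebyshev recurrence, the absolute values of the coefficients of $T$ sum to at most $3^d$. Since $x_0M\ge2$, we get $\sum_r|c_r|\le d!\,3^d\le d^{2d}$. ∎

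A *scale* is a measurable function $w(x,z)\in[d^{-2},\infty]$ with $w(x,-\infty)=\infty$. It should be read as a guess for $\Lambda_x(z)$. For logits $z_{(1)}\ge z_{(2)}\ge\cdots$, padded with $-\infty$ if necessary, our score function is
$$s_w(x,\mathbf z)=\sum_{r=2}^d\frac{c_r}{w(x,z_{(r+1)})^{\,r-1}}.\tag{3}$$
It satisfies $|s_w|\le B$, where $B=d^{4d}$. We compare it with correctness through the test
$$f_w(x,u,\mathbf z)=s_w(x,\{u\}\cup\mathbf z)-\mathbb I[u>\max\mathbf z],$$
where $\max\emptyset=-\infty$. This test has range $3B$ and depends on $\mathbf z$ only through its $d+1$ largest values.

**Lemma 4 (Score Lemma).** Fix $x$, $u$, a scale $w$, and $m>d$. Let $\mathbf z$ be drawn as in Definition 3 from a law $F$. Put
$$\ell(z)=mF((z,\infty)),\qquad\zeta(\lambda)=\inf\{z\in\mathbb R:\ell(z)\le\lambda\}.$$
Let $\lambda_*=\ell(u)$, or $\lambda_*=\infty$ if $u=-\infty$. Let $\Psi_z(\lambda)=w(x,z)P(\lambda/w(x,z))$, read as $0$ if $w(x,z)=\infty$. Then $\mathbb Ef_w(x,u,\mathbf z)$ is within $3B(d+1)^2/m$ of
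$$e^{-\lambda_*}\Psi_u(\lambda_*)+\int_0^{\lambda_*}e^{-\lambda}\Psi_{\zeta(\lambda)}(\lambda)\,d\lambda+\int_{\lambda_*}^\infty e^{-\lambda}\big(\Psi'_{\zeta(\lambda)}(\lambda)-1\big)\,d\lambda.\tag{4}$$
In particular, $f_w-3B(d+1)^2/m$ is $m$-safe for **every** scale $w$.

*Proof.* The draws can be written as $\zeta(\lambda_j)$, where $\lambda_1<\dots<\lambda_m$ are sorted uniform points in $[0,m]$. With $q=d+1$, the first $q$ points have density
$$\frac{m!}{(m-q)!\,m^q}\Big(1-\frac{\lambda_q}m\Big)^{m-q}\le e^{-\lambda_q}e^{q\lambda_q/m}.$$
The first $q$ points of a unit-rate Poisson process have density $e^{-\lambda_q}$. The total variation distance is therefore at most $\mathbb E[1-e^{-q\lambda_q/m}]\le q^2/m$. So it suffices to show that (4) is exact for Poisson points.

Place the true logit at position $\lambda_*$. Decreasing order of logits then agrees with increasing order of positions. By (3), a logit $z$ with exactly $r$ points before it contributes $\Psi_z^{(r)}(0)$ to the score. For $Y\sim\mathrm{Poisson}(\lambda)$ and any polynomial $\Psi$, Taylor's formula gives
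$$\mathbb E\,\Psi^{(Y)}(0)=e^{-\lambda}\Psi(\lambda),\qquad\mathbb E\,\Psi^{(Y+1)}(0)=e^{-\lambda}\Psi'(\lambda).$$
The true logit thus contributes the first term of (4).

By the Mecke formula, the expected sum over the Poisson points is the integral over $\lambda$ of the expected contribution of a point added at $\lambda$. Such a point has $Y$ points before it if $\lambda<\lambda_*$, and $Y+1$ if $\lambda>\lambda_*$. Finally, the true logit is the largest with probability $e^{-\lambda_*}=\int_{\lambda_*}^\infty e^{-\lambda}d\lambda$. This proves (4). Each of its three terms is nonpositive by Lemma 3(i). ∎

A wrong guess $w$ can therefore only make the score pessimistic on average. This lets us choose the scale by maximizing the average score.

Let $v_l=d^{-2}(1+d^{-3})^l$ for $0\le l\le J$, where $J=O(d^3\log d)$ is the least index with $v_J\ge d$. Let $\mathcal W_d$ be the family of scales
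$$w(x,z)=\min\{v_l:z>\langle\beta_l,\varphi(x)\rangle\},\qquad\beta_0,\dots,\beta_J\in\mathbb R^D,$$
with $\min\emptyset=\infty$. Put $K=\lceil20\log B\rceil$, and let $d_0$ be a large constant depending on $\delta$.

> **Algorithm 1.** For each $d\equiv2\pmod4$ with $d\ge d_0$, $B^8\le k$, and $H_{3K}\le B^{-8}$:
>
> 1. Draw $B^3$ *pilot* rows uniformly with replacement.
> 2. Using only their features and their $d+1$ largest logits, choose $\hat w\in\mathcal W_d$ to maximize their average score.
> 3. Set $\hat\Gamma_d=1-\frac1n\sum_is_{\hat w}(X_i,Z_i)+d^{-2}$.
>
> Return $\hat\Gamma$, the minimum of $1$ and all the $\hat\Gamma_d$.

*Proof of Theorem 2.* Fix $d$ with $B^8\le k$. Asymptotic notation refers to $d\to\infty$ and is uniform over models. Let $f_{w,i}$ be the test $f_w$ evaluated on all the wrong logits of row $i$. Then
$$\hat\Gamma_d-\Gamma=d^{-2}-\frac1n\sum_if_{\hat w,i}.\tag{5}$$

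**Step 1: truncation.** For the analysis, call $(x,z)$ active if $\Lambda_x(z)\le K$. The active entries of a row are its largest entries. The number $W_i$ of active wrong logits is binomial with mean in $[K-1,K]$. Call row $i$ *good* if $d<W_i<3K$, and *bad* otherwise. Using $\mathbb Ee^{\pm W_i}\le\exp((e^{\pm1}-1)\mathbb EW_i)$, we get for large $d$
$$\mathbb E\big[(W_i+1)^2\,\mathbb I[\text{bad}]\big]\le(d+1)^2e^{d-(1-1/e)(K-1)}+(3K+1)^2e^{(e-4)K}\le e^{-K/2}\le B^{-10}.$$
Let $\xi=\frac1n\sum_i(W_i+1)\,\mathbb I[\text{row $i$ is bad}]$. The active entries of a good row lie among its top $3K$. Jensen's inequality and the triangle inequality therefore give
$$\mathbb E\xi^2\le B^{-10},\qquad\sqrt{H(A)}\le\sqrt{H_{3K}}+\xi.\tag{6}$$

Whenever we use Lemma 2 below, we choose $m$ so that $B^{-2}\le\epsilon\le2B^{-2}$. In a good row, the test is unchanged unless one of the $d+1$ largest wrong logits is omitted. Hence
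$$|f_{w,i}-\bar f_{w,i}|\le3B(d+1)\epsilon=O(d/B)\quad\text{in good rows.}\tag{7}$$

**Step 2: validity.** The scale $\hat w$ depends on the classes, so we first remove the classes it depends on. Condition on the labels, the pilot indices, block $0$, and the blocks of the pilot labels. Let $\mathcal C_0$ be the set of classes that are inactive for every pilot input. Let $R$ consist of the nonzero pilot labels and all $j$ with $C_j\notin\mathcal C_0$. Condition also on $R$ and its blocks.

This conditioning determines whether all pilot rows are good, an event of probability at least $1-B^{-7}$. Suppose they are. Then $\hat w$ is also determined, and $|R|\le3KB^3$.

The blocks outside $R$ remain independent, and their classes have the common law $\Pi(\cdot\mid\mathcal C_0)$. Delete the columns in $R$ and replace the labels in $R$ by $0$. The result is a random-class model in which $\hat w$ is fixed. We keep the same active pairs, so its index is at most $H(A)$. Apply Lemmas 2(a) and 4 to it with $\theta=B^2$, noting that $m\ge B^8/2$. With probability at least $1-e^{-B}$, the averaged tests of this reduced model satisfy
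$$\frac1n\sum_i\bar f^{\,\mathrm{red}}_{\hat w,i}\le9B^6H(A)+O(1/B).$$

Consider a good row with no active entry in the columns $R$. Its $d+1$ largest wrong logits survive the deletion. If its true logit was deleted, that logit was inactive and so lay below them. Thus (7) holds for this row with $\bar f^{\,\mathrm{red}}$ in place of $\bar f$. By Cauchy–Schwarz, the other rows form a fraction at most $\xi+\sqrt{|R|H(A)}$. Therefore
$$\frac1n\sum_if_{\hat w,i}\le9B^6H(A)+3B\Big(\xi+\sqrt{3KB^3H(A)}\Big)+O(d/B).$$

By (6), $\xi\le B^{-4}$ with probability at least $1-B^{-2}$. If the algorithm uses $d$, then $H(A)\le4B^{-8}$ on this event. The right side is then $O(d/B)\le d^{-2}$. By (5), the probability that $d$ is used and $\hat\Gamma_d<\Gamma$ is at most $2B^{-2}$. Summing over $d\ge d_0$ proves (a).

**Step 3: a good scale exists.** Suppose the model is $\eta$-regular with $\eta\le d^{-3}$. Define $w^*\in\mathcal W_d$ by taking $\beta_l$ from Definition 4 with $v=v_l$. For the test $f_{w^*}$ in the original model, $\mu_i$ is the expectation in Lemma 4 with
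$$\ell(z)=(1-\epsilon)\min\{\Lambda_{X_i}(z),K\}.$$
For finite $z$, formula (4) evaluates $\Psi_z$ and $\Psi'_z$ only at $\lambda=\ell(z)$. There are three cases.

- If $w^*(X_i,z)=v_0$, then $\lambda\le v_0=d^{-2}$.
- If $w^*(X_i,z)=v_l$ with $l\ge1$, then $(1-\eta)v_{l-1}\le\Lambda_{X_i}(z)\le v_l$. Hence $(1-3d^{-3})v_l\le\lambda\le v_l$.
- If $w^*(X_i,z)=\infty$, then $\lambda\ge d/2$. The same holds for any $\lambda$ with $\zeta(\lambda)=-\infty$.

By Lemma 3(ii), throughout (4) we have $\Psi\ge-20d^{-2}(1+2\lambda)$ and $\Psi'\ge-5$. We also have $\Psi'\ge1-27d^{-2}$ when $d^{-2}<\lambda<d/2$. Integrating gives $\mu_i\ge-O(d^{-2})$ for every row, whatever its true logit.

**Step 4: tightness.** Let $d\equiv2\pmod 4$ be the largest degree with $B^{10}\le N$ and $\eta\le d^{-3}$. We may assume that it exists and exceeds any given constant depending on $\delta$ and $D$, since otherwise (b) is trivial for large $C$. Maximality gives
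$$d^{-2}=O\big((\log\log N/\log N)^2+\eta^{2/3}\big).$$

We have $B^8\le N\le k$ and $\mathbb EH_{3K}\le9K^2B^{-10}$. So the algorithm uses this $d$ with probability $1-o(1)$. By (6), $\mathbb EH(A)\le20K^2B^{-10}$. Lemma 2(b) then gives
$$\mathbb E\Big(\frac1n\sum_i(\bar f_{w^*,i}-\mu_i)\Big)^2=O(K^2B^{-6}).$$
Together with (6), (7), and Step 3, this shows that $\frac1n\sum_if_{w^*,i}\ge-O(d^{-2})$ with probability $1-o(1)$.

It remains to compare $\hat w$ with $w^*$. Given the data, the pilot rows are i.i.d. The sets $\{(x,z):z>\langle\beta,\varphi(x)\rangle\}$ have VC dimension at most $D$. By Sauer's lemma, $\mathcal W_d$ produces at most $(B^3(d+1)+1)^{D(J+1)}$ score vectors on any $B^3$ rows. Symmetrization and Massart's finite class lemma then bound the expected supremum over $\mathcal W_d$ of the gap between the pilot average and the full average by
$$O\Big(B\sqrt{DJ\log B/B^3}\Big)=o(d^{-2}).$$
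So with probability $1-o(1)$, the full average score of $\hat w$ is at least that of $w^*$ minus $d^{-2}$. By (5), $\hat\Gamma\le\Gamma+O(d^{-2})$, which proves (b). ∎

*Remark.* Every classifier in the model becomes $0$-regular if $h(x,c)$ is replaced by its quantile in the law of $h(x,C)$, and almost surely this changes no prediction. A practitioner may use any fixed, strictly increasing guess for this transformation. Part (a) holds whatever the guess, and part (b) applies when the guess is accurate.

### 2.6 Optimality

The logarithmic rate is unavoidable, even for a certificate designed for one known regular model.

**Theorem 3.** There is an absolute constant $c>0$ with the following property. Let $\varphi\equiv1$ and $N=\min(n,k)/3$. There is a $0$-regular, $N$-dispersed model in which every level-$\delta$ certificate satisfies
$$\hat\Gamma\ge\Gamma+c\Big(\frac{\log\log N}{\log N}\Big)^2$$
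with probability at least $1-\delta-o(1)$ as $N\to\infty$.

We need a moment-matching statement that is dual to Lemma 3.

**Lemma 5.** Let $d\ge1$ and $\tau=1/(24d^2)$. There are a probability measure $\nu_0$ on $[0,2]$ and a positive measure $\nu_1$ on $[0,1]$ of mass at most $1-\tau$ such that, for every polynomial $Q$ of degree at most $d$,
$$Q(1)+Q'(1)=\int Q\,d\nu_0+\int Q'\,d\nu_1.$$

*Proof.* The functionals on the right form a compact convex set in a finite-dimensional space. If the claim fails, separation gives a $Q$ with
$$Q(1)+Q'(1)>\max_{[0,2]}Q+(1-\tau)\max\Big\{0,\max_{[0,1]}Q'\Big\}.$$
Subtract a constant so that $\max_{[0,2]}Q=0$. Then $Q'(1)>0$, so we can rescale to make $\max_{[0,1]}Q'=1$. It follows that $Q(1)>-\tau$ and $Q'(1)>1-\tau$.

The polynomial $G(x)=(Q(1)-Q(1-x))/x$ then satisfies
$$|G|\le1\text{ on }[\tau,1],\qquad G(0)>1-\tau,\qquad G(-2\tau)<1/2.$$
Let $M=\max_{[-2\tau,1]}|G|$. The Markov brothers' inequality gives $|G'|\le2d^2M$ on this interval. Hence $M\le1+6\tau d^2M$, that is, $M\le4/3$. But then $G(0)-G(-2\tau)\le4\tau d^2M\le2/9<1/2-\tau$, a contradiction. ∎

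*Proof of Theorem 3.* Call a logit *high* if it is uniform on $[1,2]$, and *low* if it is uniform on $[0,1]$. For $\lambda\ge0$, let each wrong logit be high with probability $\lambda/(k+\lambda)$ and low otherwise. We use two types of row.

- In type $0$, the true logit is drawn like the wrong ones. This type gets weight $(1+\lambda/k)^k$.
- In type $1$, the true logit is high. This type gets weight $(1+\lambda/k)^{k-1}$.

Put $b_r=\binom krk^{-r}\le1/r!$. The weighted probability of exactly $r$ high logits is $b_r\lambda^r$ in type $0$ and $b_r\,r\lambda^{r-1}$ in type $1$. Given $r$, the unlabeled row has the same law for both types and all $\lambda$.

Row model I mixes the two types at $\lambda=1$ in proportion to their weights. Its total weight $M_{\rm I}$ lies in $[2,2e]$. Row model II integrates the weighted type $0$ against $\nu_0$ and the weighted type $1$ against $\nu_1$, and divides by the total weight $M_{\rm II}$.

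By Lemma 5 with $Q(\lambda)=\lambda^r$, the two models give the same weight to each $r\le d$. Each gives weight at most
$$\omega=\sum_{r>d}\frac{2^r+r}{r!}=e^{-d\log d+O(d)}$$
to $r>d$. Hence $|M_{\rm I}-M_{\rm II}|\le\omega$, and the unlabeled rows are within $\omega$ in total variation.

We now compare accuracies. Type $0$ has accuracy $1/k$. In type $1$ with $r$ high logits, the true logit is the largest with probability $1/r$. So the weighted accuracy of type $1$ is $g(\lambda)=\sum_{r\ge1}b_r\lambda^{r-1}$, which is increasing and has $g(1)\ge1$. The accuracy of model I therefore exceeds that of model II by at least
$$\frac{g(1)}{M_{\rm I}}-\frac{(1-\tau)g(1)+e^2/k}{M_{\rm II}}\ge\frac\tau{2e}-O\Big(\omega+\frac1k\Big).\tag{8}$$

Realize both row models by Lemma 1 with $n'=\min(n,k)$. Model I is then $N$-dispersed. It is $0$-regular because its wrong logits always have the same law.

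Take $d=\lceil2\log n'/\log\log n'\rceil$. Then $n'\omega\to0$, so the two laws of $Z$ are within $o(1)$ in total variation. In each model $\Gamma$ has variance $O(1/n')=o(\tau^2)$.

A certificate must be valid in model II. So with probability at least $1-\delta-o(1)$, it is at least the expected error of model II minus $o(\tau)$. The same event has probability at least $1-\delta-o(1)$ in model I. By (8), it then exceeds $\Gamma$ by $\tau/6$, apart from a further probability $o(1)$. Finally, $\tau$ has order $(\log\log N/\log N)^2$. ∎

*Remark.* The same two models show that no choice of score function makes ATC both safe and consistent. For any score and threshold, the expected ATC estimates in models I and II differ by at most $\omega$. Take $d$ to be a large constant and $k$ large. By (8), a rule that does not underestimate the error in model II overestimates it in model I by an absolute constant.

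## 3 Discussion and Conclusion

When classes are sampled independently and scored separately, unlabeled logits certify accuracy under arbitrary shifts of each class's inputs. Thresholding the largest logit gives a simple certificate once it is corrected by two observable quantities, the runner-up rate and the dispersity of the predictions. No fixed thresholded score is both safe and consistent. The score (3) achieves both for regular classifiers, at the best possible rate, and without reading the two largest logits.

The results have limits. The model covers fixed embeddings, prototype classifiers, and separately fitted class models. It does not cover a softmax layer trained jointly on the deployed classes, as in the experiments of Maaz et al. (2023). All the bounds need many classes. Theorem 1 has explicit, moderate constants, but those in Theorem 2 are very large, so that theorem identifies the optimal rate rather than a practical procedure. We ran no experiments, and we do not claim that the exponent $2/3$ of $\eta$ is optimal.

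Two directions seem promising. By the proof of Lemma 4, any polynomial with $P\le0$ and $P'\le1$ yields a safe score, so low-degree scores could be optimized numerically for realistic values of $k$. It would also be valuable to extend the Transfer Lemma to jointly trained classifiers in which each class has little influence on the logits of the others.
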